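# Mining Precise Acyclic Process Graphs from Logs of Complete Executions with Arbitrary Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

A process graph mined from a log should admit most of the logged executions and allow few others. We study this trade-off for acyclic graphs and logs in which every execution performs each of $n$ activities once. The log is otherwise arbitrary. Let $\mathrm{OPT}$ be the least number of activity sequences allowed by a graph that rejects at most $b$ logged executions.

We give a deterministic polynomial-time algorithm that rejects at most $(1+\delta)b$ executions and allows at most $\mathrm{OPT}^{O(\delta^{-1}\log(2/\delta))}$ sequences. A second, randomized algorithm rejects at most $C(\eta)\,b$ executions and allows at most $\mathrm{OPT}^{1+\eta}$ sequences, in polynomial time for each fixed $\eta$. Here $0<\delta,\eta\le1$, and none of the factors depends on $n$.

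Under the Small-Set Expansion Hypothesis, it is NP-hard to bring either factor arbitrarily close to 1 while the other stays bounded. If executions may skip activities freely, every constant exponent is NP-hard to achieve.

## 1 Introduction

Agrawal, Gunopulos and Leymann [AGL98] showed how to build a process graph from a workflow log. When every execution contains every activity, their algorithm orders two activities exactly when all executions order them in the same way. The result allows the fewest sequences among the graphs that admit the whole log.

This construction is fragile. One execution recorded backwards can erase every dependency. The remedy proposed in [AGL98] is to ignore orderings seen fewer times than a threshold. Its analysis assumes that errors are random and that independent activities appear in either order with equal probability. Without such assumptions, a rare ordering may be an error or a legitimate schedule, and every threshold can fail (Example 1).

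The same paper proposes a measure of quality: a graph should allow few *extraneous* executions, meaning executions absent from the log. This suggests a treatment of noise that needs no error model. Given a budget of $b$ executions that may be discarded, find the graph that admits the rest and allows the fewest sequences. In current terminology, this is the trade-off between fitness and precision.

The objective is the number of linear extensions of a partial order. It is #P-hard even to evaluate [BW91], and the effect of discarding one execution depends on which others are kept.

**Contribution** We approximate this trade-off within factors independent of the size of the process. Consider any log of complete executions, and let $P$ be any acyclic graph that rejects at most $b$ of them. Write $e(P)$ for the number of sequences that $P$ allows, and let $0<\delta,\eta\le1$.

- *Few rejections.* In deterministic polynomial time we find a graph that rejects at most $(1+\delta)b$ executions and allows at most $e(P)^{O(\delta^{-1}\log(2/\delta))}$ sequences (Theorem 6). The outliers may even be a majority of the log.
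- *Few sequences.* For fixed $\eta$, in randomized polynomial time we find a graph that rejects at most $C(\eta)b$ executions and allows at most $e(P)^{1+\eta}$ sequences (Theorem 11).
- *Limits.* Under the Small-Set Expansion Hypothesis, the exponent in the first result must grow as $\delta\to0$, and $C(\eta)$ must grow as $\eta\to0$ (Theorem 12).

Both algorithms rest on structural facts about linear extensions. For example, from any log one can sample a *constant* number of executions with the following property. Any given graph that is polynomially more restrictive than the graph of the whole log rejects one of them with probability at least $1/2$ (Lemma 10).

The open problem in [AGL98] on extraneous executions is stated for conformal graphs of noise-free logs with skipped activities. We use its objective but do not settle that formulation. Theorem 13 shows that our guarantees cannot extend to unrestricted skipping unless P = NP.

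**Related research** Many methods remove infrequent behavior from a log before mining, for example [CLH17] [FZA18]. Partial orders have also been fitted to sequences by likelihood search [MM00] and by Bayesian sampling [LCNK26]. We know of no earlier worst-case guarantee for our problem with factors independent of $n$.

The closest result is due to Gollapudi, Kollias, Munagala and Vijayaraghavan [GKMV26]. They find a small vertex set containing most edges of a hypergraph, losing a factor $1+\delta$ in uncovered edges and $1+1/\delta$ in size. This corresponds to the special case of our problem in which executions differ only by a fixed family of disjoint adjacent swaps. There, $\log e(P)$ is simply the number of permitted swaps. In general it is not controlled by the number of independent pairs. Two parallel chains have $n^2/4$ such pairs and at most $2^n$ extensions, while a series of antichains of size $\sqrt n$ has fewer than $n^{3/2}$ pairs and $n^{\Omega(n)}$ extensions. Theorem 6 obtains the trade-off of [GKMV26] for all partial orders, up to a factor $O(\log(2/\delta))$ in the exponent.

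We use Stanley's transfer map [Sta86] and the entropy of a partial order [KK95] [CFJ+13]. Greedy decompositions and the separate treatment of a long chain follow [CFJ+13]. Related product bounds appear in [BP20], and charging an activity the logarithm of its waiting time appears in [HHI+25]. The outer loops of our algorithms are instances of local-ratio [BE85] and filtering [DKK+16] arguments. The new part is the construction that tells these loops which executions to remove.

**Organization of the paper** Section 2 defines the problem, and Section 3 develops the counting tools. Sections 4 and 5 give the two algorithms. Section 6 proves the hardness results, and Section 7 concludes.

## 2 Process model

Let $V$ be a set of $n$ activities. Logarithms are binary.

**Definition 1 (Process graph)** A process graph is a directed acyclic graph on $V$, which we identify with its reachability order $P$. The sequences it allows are its linear extensions. They form the set $L(P)$, and $e(P)=|L(P)|$.

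We write $P[X]$ for the restriction of $P$ to $X\subseteq V$. A *chain* is a set of pairwise comparable elements, and an *antichain* is a set of pairwise incomparable elements. A *down-set* contains all predecessors of its members. An *up-set* is the complement of a down-set.

We use Dilworth's theorem: an order whose largest antichain has $k$ elements can be partitioned into $k$ chains. The antichain and the partition can be found in polynomial time.

**Definition 2 (Execution)** An execution is a partial order on $V$, in which $u$ precedes $v$ if $u$ terminated before $v$ started. A graph $P$ *admits* the execution if every relation of $P$ holds in it. Otherwise $P$ *rejects* it. A log is a list of $m$ executions, possibly with repetitions.

For instantaneous activities an execution is a permutation. Then $e(P)$ is the number of extraneous executions plus the number of distinct logged executions that $P$ admits. Our guarantees concern $e(P)$. Records with missing, repeated or foreign activities count as rejected by every graph, so they can be set aside in advance.

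**Definition 3 (Closure and states)** The *closure* $Q(T)$ of a nonempty sublog $T$ consists of the relations that hold in every execution of $T$. A *state* of an execution consists of one activity together with everything that precedes it in that execution. A state of $T$ is a state of one of its executions.

Any graph admitting all of $T$ allows at least $e(Q(T))$ sequences. Deleting executions from $T$ cannot increase $e(Q(T))$. We use two immediate properties of states.

- **(S1)** If $P$ admits an execution, then its states are down-sets of $P$. In particular, all states of $T$ are down-sets of $Q(T)$.
- **(S2)** If $u$ and $v$ are incomparable in $Q(T)$, then some state of $T$ contains $v$ and not $u$.

**Example 1** Let $r\ge2$ and $n\ge2r$. For each $j\le r$, the log contains the sequence $1,\dots,n$ with the pair $(2j-1,2j)$ swapped. It also contains one outlier, which keeps these $r$ pairs in increasing order and reverses every other pair. Rejecting the outlier leaves a graph with $2^r$ sequences.

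Every pair of activities is inverted in exactly one execution. A threshold on pair counts therefore returns either the empty graph, with $n!$ sequences, or the chain $1,\dots,n$, which rejects the entire log.

**Problem statement** Given a log and an integer $b\ge0$, let $\mathrm{OPT}$ be the least value of $e(P)$ over graphs rejecting at most $b$ executions. A *$(\rho,c)$-approximation* is a graph $Q$ that rejects at most $\rho b$ executions and satisfies $e(Q)\le\mathrm{OPT}^{\,c}$.

An $(n^2,1)$-approximation is easy. By (S2), some set of at most $n^2$ executions has the same closure as the whole log. If that closure allows more than $\mathrm{OPT}$ sequences, the optimal graph rejects a member of the set. So we delete the set and repeat $b$ times. To remove the dependence on $n$, we will justify the closure's sequences in small pieces.

**Definition 4 (Certificate)** A certificate is a set of executions with a nonnegative integer weight. It is *valid* for $P$ if $P$ admits all its executions. For a list of certificates, $\Omega$ is the total weight, $\Omega^+$ is the weight of the valid ones, and $\Omega^-=\Omega-\Omega^+$.

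Certificates will always be constructed without knowledge of $P$.

## 3 Counting the allowed sequences

For $x\in\mathbb R_{\ge0}^V$, let $\|x\|_P$ be the largest sum of $x$ along a chain of $P$. This is the completion time of the process when $x$ gives the durations.

For $\sigma=(\sigma_1,\dots,\sigma_n)\in L(Q)$, the *ready set* $A_t(\sigma)$ is the set of $Q$-minimal elements among $\sigma_t,\dots,\sigma_n$. It is an antichain of $Q$. We write $\theta|_A$ for the vector $\theta$ with its coordinates outside $A$ set to zero.

**Lemma 1** *For all orders $P,Q$ on $V$ and every positive vector $\theta$,*

$$e(P)=\int_{\mathbb R_{>0}^V}\exp(-\|x\|_P)\,dx\ \ge\ \prod_{v\in V}\theta_v\sum_{\sigma\in L(Q)}\ \prod_{t=1}^n\frac1{\|\theta|_{A_t(\sigma)}\|_P}.$$

**Proof:** We use the transfer map of [Sta86]. Given positive durations $x$, define completion times by $y_v=x_v+\max(\{0\}\cup\{y_u:u<_Qv\})$. This is a bijection onto the positive vectors that strictly increase along $Q$.

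Outside a null set, the coordinates of $y$ are distinct, and sorting them gives some $\sigma\in L(Q)$. Let $z_t=y_{\sigma_t}-y_{\sigma_{t-1}}$, with $y_{\sigma_0}=0$. Then $x=\sum_tz_t\mathbf 1_{A_t(\sigma)}$, and the map $z\mapsto x$ is triangular with unit diagonal. Thus the orthant is tiled by $e(Q)$ cones, each parametrized by $z\in\mathbb R^n_{>0}$ with Jacobian 1.

On each cone $\|x\|_Q=\max_v y_v=\sum_tz_t$, so the integral of $\exp(-\|x\|_Q)$ over the cone is 1. Taking $Q=P$ proves the equality.

For the inequality, substitute $(\theta_vx_v)_v$ for $x$ in the integral. On the cone of $\sigma$, this vector has $P$-norm at most $\sum_tz_t\|\theta|_{A_t(\sigma)}\|_P$. Now integrate over $z$. □

Call a positive vector on $X\subseteq V$ *feasible* if it sums to at most 1 on every chain of $P[X]$. Define

$$\Gamma_P(X)=\max\Big\{\sum_{v\in X}\log(|X|\,x_v):x\text{ feasible}\Big\},\qquad\Gamma_P(\emptyset)=0.$$

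We have $0\le\Gamma_P(X)\le|X|\log|X|$, with equality on the right for antichains. We omit the subscript when it is $P$.

**Lemma 2** *Let $X_1,\dots,X_q$ be disjoint subsets of $X$. Then*

(a) $e(P[X])\ge\prod_ie(P[X_i])$;

(b) $\Gamma(X)\ge\sum_i\Gamma(X_i)$;

(c) $\Gamma(V)\le2\log e(P)$ [CFJ+13].

**Proof:** We may assume that the sets partition $X$. Part (a) follows from the integral in Lemma 1, since the norm of a vector is at most the sum of the norms of its parts. For (b), multiply an optimal vector for $X_i$ by $|X_i|/|X|$ and combine these vectors.

Part (c) is Theorem 2 of [CFJ+13], which states that $nH(\bar P)\le2\log e(P)$. Here $H(\bar P)$ is the entropy of the incomparability graph. It satisfies $nH(\bar P)=\Gamma(V)$ by Lemma 2 of that paper, because the chain inequalities define the convex hull of the antichains [Sta86]. □

Both algorithms split antichains of $Q(T)$ recursively. The *price* of splitting a set $X$ of size $K$ into parts $X_i$ is

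$$\Delta=K\log K-\sum_i|X_i|\log|X_i|=\sum_i|X_i|\log\frac K{|X_i|}.$$

The following split is common to both. Given $\alpha,\beta\in(0,1]$, let $S$ be the least positive integer such that

$$\psi(\varphi):=2\log(\varphi+1)+3\log(4/\beta)\le\alpha\varphi\quad\text{for all integers }\varphi\ge S.\tag{1}$$

Then $\alpha S\ge6$ and $S=O(\alpha^{-1}\log(2/(\alpha\beta)))$.

**Definition 5 (Greedy split)** Let $|X|=K$ and $\emptyset\ne W\subseteq X$. Suppose that $W$ is covered by a family of its subsets, each of size at most $2^{-S}K$. Choose members $U_1,\dots,U_q$ until $W$ is covered, each time taking one that covers the most new elements. The parts of the split are $X_0=X\setminus W$ and $X_i=U_i\setminus(U_1\cup\dots\cup U_{i-1})$. For $i\ge1$ put

$$\varphi_i=\lfloor\log(K/|X_i|)\rfloor,\qquad\omega_i=|X_i|\varphi_i,\qquad\omega=\sum_{i\ge1}\omega_i.$$

Since $\varphi_i\ge S$ and $|X_0|\log(K/|X_0|)\le2|W|$, we have

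$$S|W|\le\omega\le\Delta\le\omega+3|W|.\tag{2}$$

**Lemma 3** *In a greedy split, let $I\subseteq\{1,\dots,q\}$. Suppose the sets $U_i$, $i\in I$, are all up-sets of $P[W]$ or all down-sets of $P[W]$. Then*

$$\Gamma(X)\ge\sum_{i=0}^q\Gamma(X_i)+(1-\alpha)\sum_{i\in I}\omega_i-\beta K.$$

**Proof:** Reversing $P$ does not change $\Gamma$, so assume that the sets are up-sets. If $I$ is empty, Lemma 2(b) suffices.

The sizes $|X_1|,|X_2|,\dots$ do not increase. Hence the indices with a common value of $\varphi_i$ form an interval, which we call a *phase*. For $v\in X_i$, let $\mu(v)\ge1$ be the number of indices $j$ in the phase of $i$ with $v\in U_j$.

Let $i_0$ be the first index of a phase, and let $j$ belong to that phase. By the greedy choice, $U_j$ contains at most $|X_{i_0}|\le2|X_j|$ elements that were uncovered when the phase began. Summing over $j$ and over phases gives

$$\sum_{v\in W}\mu(v)\le2K.\tag{3}$$

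Let $G=\bigcup_{i\in I}X_i$ and $g=|G|$. Take an optimal vector $x^i$ for each $X_i$, and set

$$x_v=\frac{x^i_v}{\varphi_i(\varphi_i+1)\,\mu(v)(\mu(v)+1)}\qquad(v\in X_i,\ i\in I).$$

We claim that $x$ is feasible on $G$. Let $H\subseteq G$ be a chain of $P$. Let $i_1<\dots<i_d$ be the indices in the phase with value $\varphi$ whose parts meet $H$.

Take $v\in H\cap X_{i_a}$ and $v'\in H\cap X_{i_{a'}}$ with $a<a'$. The up-set $U_{i_a}$ contains $v$ but not $v'$, so $v'<_Pv$. The up-set $U_{i_{a'}}$ contains $v'$, and therefore contains $v$. Consequently $\mu(v)\ge d-a+1$.

This phase thus contributes at most

$$\frac1{\varphi(\varphi+1)}\sum_{j=1}^d\frac1{j(j+1)}\le\frac1{\varphi(\varphi+1)}$$

to the sum of $x$ on $H$. Summing over $\varphi\ge1$ proves the claim.

By (3) and concavity, $\sum_{v\in G}\log(\mu(v)(\mu(v)+1))\le g(1+2\log(2K/g))$. Also $\log(g/|X_i|)\ge\varphi_i-\log(K/g)$. Evaluating $x$ therefore gives

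$$\Gamma(G)\ge\sum_{i\in I}\Big(\Gamma(X_i)+|X_i|\big(\varphi_i-2\log(\varphi_i+1)\big)\Big)-3g\log\frac{2K}g.$$

For positive $y,z$ we have $y\log(z/y)\le0.54z$. Hence

$$3g\log\frac{2K}g=3g\log\frac4\beta+3g\log\frac{\beta K}{2g}\le3g\log\frac4\beta+\beta K.$$

By (1), $\Gamma(G)\ge\sum_{i\in I}(\Gamma(X_i)+(1-\alpha)\omega_i)-\beta K$. Add the remaining parts using Lemma 2(b). □

## 4 Finding a graph with few rejections

Fix $\delta\in(0,1]$. In this section $\alpha=1/2$ and $\beta=\delta/8$, so $S=O(\log(2/\delta))$.

Every certificate will consist of one execution. The construction uses a reference sequence $\tau$, and its guarantees apply to graphs that allow $\tau$. Let $T$ be a nonempty sublog and let $Q=Q(T)$.

**Lemma 4** *Given a linear order $\tau$ on $V$ and an antichain $X$ of $Q$, one can compute in polynomial time a list of certificates, each a single execution of $T$, such that*

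$$|X|\log|X|\le(S+2)\Omega,\qquad\Gamma_P(X)\ge\tfrac12\Omega^+-\beta\Omega$$

*for every $P$ with $\tau\in L(P)$.*

**Proof:** If $K=|X|\le1$, use no certificates. Otherwise we split $X$, issue certificates for the split, and recurse on its parts. Let $a=\lceil2^{-S}K\rceil$.

*Case 1: there are a state $D$ of $T$ and sets $A\subseteq X\setminus D$ and $B\subseteq X\cap D$, both of size $a$, such that $\tau$ puts all of $A$ before all of $B$.* This can be tested by trying each state and each cut point of $\tau$.

Split $X$ into $A$, $B$ and the rest. Issue an execution having the state $D$, with weight $2a$. The price of the split is at most $2a\log(K/a)+4a\le(S+2)2a$.

Suppose the certificate is valid, and let $u\in A$ and $v\in B$. The sequence $\tau$ excludes $v<_Pu$, and the down-set $D$ excludes $u<_Pv$. So no chain of $P$ meets both $A$ and $B$, and optimal vectors for the two sets combine without scaling. This gives

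$$\Gamma(A\cup B)\ge\Gamma(A)+\Gamma(B)+2a.$$

*Case 2: there are no such sets.* Let $X^-$ and $X^+$ be the first and second halves of $X$ in the order $\tau$. Each has at least $K/3$ elements. Call a set *small* if it has fewer than $a$ elements, and hence fewer than $2^{-S}K$. For every state $D$, at least one of $X^-\setminus D$ and $X^+\cap D$ is small.

If the small sets of the form $X^-\setminus D$ cover $X^-$, take $W=X^-$ with this family. Otherwise some $u\in X^-$ belongs to none of them. For each $v\in X^+$, property (S2) gives a state $D$ containing $v$ and not $u$, and then $X^+\cap D$ is small. In this situation take $W=X^+$, covered by the small sets of the form $X^+\cap D$.

Perform the greedy split. For each $U_i$, issue an execution whose state defines it, with weight $\omega_i$. By (S1), Lemma 3 applies to the indices of the valid certificates. By (2), $K\le3|W|\le\omega$ and $\Delta\le(S+2)\omega$.

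In both cases the price is at most $S+2$ times the weight issued. By Lemmas 2(b) and 3, the difference $\Gamma(X)-\sum_i\Gamma(X_i)$ is at least half the valid weight issued, less $\beta$ times the total weight issued. Sum these inequalities over the recursion, which has fewer than $K$ splits. □

Antichains alone do not account for all sequences. One activity running beside a long chain gives $n$ sequences, although no antichain has more than two elements. The next lemma covers this effect.

**Lemma 5** *Given a linear order $\tau$ on $V$, one can compute in polynomial time a list of certificates, each a single execution of $T$, such that*

$$\log e(Q)\le5(S+2)\Omega,\qquad\Omega^+\le5\log e(P)+\tfrac\delta4\Omega$$

*for every $P$ with $\tau\in L(P)$.*

**Proof:** Repeatedly remove a maximum antichain from $Q$ until the remainder is a chain $C$, possibly empty. Let $F=V\setminus C$, and let $E=\sum|X|\log|X|$ over the removed antichains. Note that $|F|\le E$.

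Process the elements of $C$ one at a time. Assign each to an incomparable element of $F$ that has so far received the fewest, if there is one. Let $N_v$ be the set assigned to $v$, and put $M=\sum_{v\in F}\log(1+|N_v|)$.

We first show that

$$\log e(Q)\le5E+4M.\tag{4}$$

*Ordering $F$.* For $j\ge1$, consider the union of the removed antichains with $\lceil\log|X|\rceil=j$. By the greedy choice it has no antichain larger than $2^j$, so it can be partitioned into at most $2^j$ chains. Give each of these chains the mass $4^{-j}$. The total mass over all $j$ is at most 1.

A linear extension of $Q[F]$ is determined by its sequence of chain names. For each such sequence, the product of the masses is at least $2^{-2E-2|F|}$. These products sum to at most 1, so $\log e(Q[F])\le2E+2|F|$.

*Comparing assignments.* Let $N_v^*\subseteq C$, $v\in F$, be any disjoint sets such that $v$ is incomparable with every element of $N_v^*$. We use the standard greedy argument [FNW78]. Put $d(k)=\log\frac{k+2}{k+1}$. By concavity,

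$$\log(1+|N_v^*|)\le\log(1+|N_v|)+|N_v^*|\,d(|N_v|).$$

Each element of $N_v^*$ increased the greedy objective by at least $d(|N_v|)$ when it was assigned. Therefore $\sum_v\log(1+|N_v^*|)\le2M$.

*Merging $F$ with $C$.* Let $\sigma\in L(Q)$ and $v\in F$. Let $g_v$ count the elements of $C$ that $\sigma$ places before $v$, after all $Q$-predecessors of $v$, and after all earlier elements of $F$. The counted sets are disjoint, and their elements are incomparable with the corresponding $v$. Hence $\prod_v(1+g_v)\le2^{2M}$. The number of vectors $g$ with this property is at most

$$2^{4M}\sum_g\prod_v(1+g_v)^{-2}\le2^{4M+|F|}.$$

The order on $F$ and the vector $g$ determine $\sigma$. To reach the next $v\in F$, advance along $C$ until the predecessors of $v$ are done, and then advance $g_v$ further steps. Thus $\log e(Q)\le2E+3|F|+4M$, which proves (4).

*The certificates.* Apply Lemma 4 to every removed antichain. The resulting weight is at least $E/(S+2)$. By Lemma 2(b,c), its valid part is at most $4\log e(P)+2\beta\Omega$.

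For each $v$ with $N_v\ne\emptyset$, let $N'_v$ be the larger of the two parts of $N_v$ lying before and after $v$ in $\tau$. Choose a state by (S2) as follows.

- If $N_v'$ lies after $v$, choose a state containing the $Q$-largest element of $N'_v$ and not $v$. It contains all of $N'_v$.
- If $N_v'$ lies before $v$, choose a state containing $v$ and not the $Q$-smallest element of $N'_v$. It contains none of $N'_v$.

Issue its execution with weight $\lfloor\log(1+|N'_v|)\rfloor$. This is at least $\frac13\log(1+|N_v|)$. The new weights total at least $M/3$, so (4) gives the first inequality of the lemma.

If the certificate for $v$ is valid, its state and $\tau$ together show that $v$ is $P$-incomparable with all of $N'_v$. Then $e(P[\{v\}\cup N'_v])\ge1+|N'_v|$. These sets are disjoint, so by Lemma 2(a) the valid new weights total at most $\log e(P)$. This gives the second inequality. □

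If $e(Q)$ is much larger than $e(P)$, Lemma 5 places almost all its weight on executions that $P$ rejects. The algorithm removes weight accordingly.

**Algorithm 1 (Few rejections)** *Given a log, $b$ and $\delta$, find a process graph.*

1. *If $(1+\delta)b\ge m$, return any linear order.*
2. *For each execution in the log, let $\tau$ be one of its linear extensions, and set $w_i=1$ for every execution $i$. While at most $(1+\delta)b$ of the $w_i$ are zero, perform the following round.*
   - *(a) Let $T=\{i:w_i>0\}$. Apply Lemma 5 to $T$ and $\tau$, and record the pair $(Q(T),\Omega)$. If $\Omega=0$, go to the next $\tau$.*
   - *(b) Let $a_i$ be the total weight of the certificates consisting of execution $i$.*
   - *(c) Subtract $\lambda a_i$ from every $w_i$, where $\lambda=\min\{w_i/a_i:a_i>0\}$.*
3. *Return a recorded graph with the least $\Omega$.*

**Theorem 6** *For every log of complete executions and every $\delta\in(0,1]$, Algorithm 1 computes a $(1+\delta,c)$-approximation in deterministic polynomial time, where*

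$$c=100(S+2)/\delta=O(\delta^{-1}\log(2/\delta)).$$

**Proof:** Step 1 is clearly correct, so assume $(1+\delta)b<m$. Every recorded graph rejects at most $(1+\delta)b$ executions.

Let $P$ be optimal. It admits some logged execution, so one of the sequences tried satisfies $\tau\in L(P)$. Consider the rounds for this $\tau$. Call a round *heavy* if $\Omega>20\delta^{-1}\log e(P)$. In a heavy round, Lemma 5 gives $\Omega^+<\delta\Omega/2$, and hence $\Omega\le(1+\delta)\Omega^-$.

The executions rejected by $P$ start with total weight at most $b$. As long as all rounds are heavy, the total weight subtracted is therefore at most $(1+\delta)b$, and the loop continues. Each heavy round makes another $w_i$ zero, so some recorded round is not heavy.

The returned graph thus has $\Omega\le20\delta^{-1}\log e(P)$. The first inequality of Lemma 5 holds for every $\tau$, and it gives the stated exponent.

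There are at most $m$ rounds for each $\tau$. The $a_i$ are polynomially bounded integers, and each round multiplies the common denominator of the $w_i$ by one of them. So all numbers have polynomial length. □

Lemma 5 also gives an inequality for linear extensions in the spirit of Shearer's entropy lemma.

**Corollary 7** *Let $P$ be a random partial order that always allows a fixed sequence $\tau$. If each execution of a nonempty log $T$ is admitted by $P$ with probability at least $\delta$, then*

$$\log e(Q(T))=O(\delta^{-1}\log(2/\delta))\cdot\mathbb E\log e(P).$$

**Proof:** Lemma 5 gives $\delta\Omega\le\mathbb E\,\Omega^+\le5\,\mathbb E\log e(P)+\delta\Omega/4$. Now use $\log e(Q(T))\le5(S+2)\Omega$. □

The mined graph also admits most future executions.

**Corollary 8** *Let the log consist of $m\ge8(n^2+\ln(2/\xi))/(\delta^2\varepsilon)$ independent samples from any distribution on complete executions. Suppose $P$ rejects a random execution with probability at most $\varepsilon$. Run Algorithm 1 with $b=\lfloor(1+\delta)\varepsilon m\rfloor$. With probability at least $1-\xi$, its output allows at most $e(P)^c$ sequences and rejects a random execution with probability at most $(1+\delta)^3\varepsilon$.*

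**Proof:** By the Chernoff bound, $P$ rejects more than $b$ samples with probability at most $\exp(-\delta^2\varepsilon m/3)$. A graph with rejection probability above $(1+\delta)^3\varepsilon$ rejects at most $(1+\delta)^2\varepsilon m$ samples with probability at most $\exp(-\delta^2\varepsilon m/8)$. Take a union bound over the at most $2^{n^2}$ orders, and apply Theorem 6. □

## 5 Finding a graph with few sequences

We now bring the exponent down to $1+\eta$, where $\eta\in(0,1]$. Choose $\beta=\Theta(\eta/\log(2/\eta))$ such that $\beta\le1/2$ and

$$(21+17\log(1/\beta))\,\beta\le\eta/4.\tag{5}$$

In this section $\alpha=\beta$, so (1) gives $S=O(\eta^{-1}\log^2(2/\eta))$. Put $R_0=36\cdot4^S$.

Certificates may now contain several executions, and no reference sequence is needed. Again $Q=Q(T)$ for a nonempty sublog $T$. Write

$$\mathrm{loss}_P(X)=|X|\log|X|-\Gamma_P(X)=\min\Big\{\sum_{v\in X}\log(1/x_v):x\text{ feasible}\Big\}.$$

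**Lemma 9** *Given an antichain $X$ of $Q$, one can compute in polynomial time a list of certificates, each with at most $R_0^2$ executions of $T$, such that for every $P$,*

$$\Omega\le2|X|\log|X|,\qquad\mathrm{loss}_P(X)\le\Omega^-+3\beta\Omega.$$

**Proof:** We use induction on $K=|X|$. The empty set needs no certificates. If $1\le K\le R_0$, issue one certificate of weight $K\lceil\log K\rceil$. For each ordered pair of distinct elements it contains an execution given by (S2). If it is valid, $X$ is an antichain of $P$ and the loss is zero. Otherwise the loss is at most its weight.

Now let $K>R_0$, and put $\kappa=1/R_0$. For each $u\in X$ construct two sets containing $u$.

- Start with $U(u)=X$. While some state $D$ has $u\notin D$ and $|U(u)\cap D|>\kappa K$, replace $U(u)$ by $U(u)\setminus D$.
- Start with $B(u)=X$. While some state $D$ has $u\in D$ and $|B(u)\setminus D|>\kappa K$, replace $B(u)$ by $B(u)\cap D$.

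Each set uses at most $R_0$ states. If $P$ admits the executions used for $U(u)$, then $U(u)$ is an up-set of $P[X]$. Likewise $B(u)$ is a down-set if its executions are admitted.

For $u\ne v$, take a state $D$ containing $v$ and not $u$. Since both constructions have stopped,

$$|U(u)\cap B(v)|\le|U(u)\cap D|+|B(v)\setminus D|\le2\kappa K.$$

Let $f(w)$ count the $u$ with $w\in U(u)$, and let $f'(w)$ count the $v$ with $w\in B(v)$. Then

$$\sum_{w\in X}f(w)f'(w)=\sum_{u,v\in X}|U(u)\cap B(v)|\le2\kappa K^3+K^2\le3\kappa K^3.$$

So at least $2K/3$ elements have $f(w)f'(w)\le9\kappa K^2$. For each of these, one of $f(w)$ and $f'(w)$ is at most $3\sqrt\kappa K=2^{-S-1}K$. By symmetry, assume that $f(w)\le2^{-S-1}K$ on a set $W'$ with $|W'|\ge K/3$. Then

$$\sum_{u\in W'}|U(u)\cap W'|\le\sum_{w\in W'}f(w)\le2^{-S-1}K|W'|.$$

Hence $W=\{u\in W':|U(u)\cap W'|\le2^{-S}K\}$ has at least $K/6$ elements.

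Perform the greedy split with the family $\{U(u)\cap W:u\in W\}$. For each chosen $U_i$, issue the executions used to construct it, with weight $\omega_i$. Recurse on all parts.

Since $\omega\le\Delta$, the bound on $\Omega$ follows by induction. Let $\omega^-$ be the invalid weight issued at this split. Lemma 3 and (2) give

$$\mathrm{loss}_P(X)-\sum_i\mathrm{loss}_P(X_i)\le\Delta-(1-\beta)(\omega-\omega^-)+\beta K\le\omega^-+\beta\omega+3|W|+\beta K.$$

Because $\omega\ge S|W|$ and $\beta S\ge6$, we have $3|W|\le\beta\omega$ and $K\le6|W|\le\omega$. So the last expression is at most $\omega^-+3\beta\omega$, which completes the induction. □

The decomposition in Lemma 5 loses a constant factor. To avoid that loss, we take the antichains from the ready sets of a random sequence allowed by $Q$.

**Lemma 10** *There is a number $R=2^{O(\eta^{-1}\log^2(2/\eta))}$ with the following property. Given a nonempty log $T$, one can sample at most $R$ of its executions, in polynomial time for fixed $\eta$, so that each $P$ with $e(Q(T))>e(P)^{1+\eta}$ rejects some sampled execution with probability at least $1/2$.*

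**Proof:** Let $h=\log e(Q)$. If $Q$ is a linear order there is nothing to prove, so assume $h\ge1$.

*Decomposing $Q$.* Let $C$ be a longest chain. Partitioning $Q$ by height gives $|C|$ antichains. By Lemma 2(a) and $k!\ge2^{k-1}$,

$$|V\setminus C|\le h.\tag{6}$$

Remove disjoint antichains of size $2^S$ from $V\setminus C$ for as long as possible. Let $Z$ be their union and let $Y=V\setminus Z$. Then $Y$ contains $C$ and can be partitioned into at most $2^S$ chains. Lemma 2(b,c), applied to $Q$, gives

$$S|Z|\le2h.\tag{7}$$

Fix $\sigma\in L(Q)$. Let $p_v$ be the position of $v$, and let $r_v$ be the number of ready sets containing $v$. Thus $v\in A_t(\sigma)$ exactly when $p_v-r_v<t\le p_v$. Put $\ell_v=\lfloor\log r_v\rfloor$. The vector $r/n$ is feasible for $Q$, so Lemma 2(c) gives

$$\sum_v\ell_v\le2h.\tag{8}$$

*Certificates of the first kind.* For each $v\notin C$ we issue one certificate of weight $\ell_v+1$. Consider each chain in the partition of $Y$ that has elements $Q$-incomparable with $v$. Let $y^-$ and $y^+$ be the least and greatest such elements. Include an execution with a state containing $v$ and not $y^-$, and one with a state containing $y^+$ and not $v$. The certificate has at most $2^{S+1}$ executions.

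For every $y$ in this chain that is incomparable with $v$, the first state omits $y$ and the second contains $y$. So if the certificate is valid, every element of $Y$ that is $Q$-incomparable with $v$ is also $P$-incomparable with $v$. Call $v$ *defective* if its certificate is invalid. Elements of $C$ are never defective.

*Certificates of the second kind.* Group the elements $v\in Z$ by the pair $(\ell_v,\lfloor p_v/2^{\ell_v}\rfloor)$. The group with label $(\ell,j)$ has at most $2^\ell$ elements, and all of them are ready at time $j2^\ell$. It is therefore an antichain of $Q$. Apply Lemma 9 to each group.

By (8), the second kind has total weight at most $4h$. By (6) and (8), the first kind has total weight at most $3h$. Hence $\Omega\le7h$ for every $\sigma$.

*Counting the sequences with little invalid weight.* Fix $P$, and call $\sigma$ *quiet* if its certificates satisfy $\Omega^-\le\beta h$. We claim that

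$$\#\{\sigma\in L(Q):\sigma\text{ is quiet}\}\le e(P)\,2^{\eta h/4}.\tag{9}$$

For a quiet $\sigma$, take on each group a $P$-feasible vector $x$ attaining the loss of that group. Define nonnegative integers

$$s_v=\begin{cases}\ell_v+1&\text{if $v$ is defective},\\0&\text{if $v\in Y$ is not defective},\\\big\lceil\log\big(3(\ell_v+1)(\ell_v+2)/x_v\big)\big\rceil&\text{if $v\in Z$ is not defective},\end{cases}$$

and put $\theta_v=2^{-s_v}$.

The defective elements contribute to $\sum_vs_v$ exactly the invalid weight of the first kind. By Lemma 9, $\sum_{v\in Z}\log(1/x_v)$ is at most the invalid weight of the second kind plus $12\beta h$. By (1), for all $\ell\ge0$,

$$1+\log(3(\ell+1)(\ell+2))\le\psi(\ell)\le\psi(\ell+S)\le\beta(\ell+S).$$

By (7) and (8), these terms sum to at most $4\beta h$ over $Z$. Altogether,

$$\sum_vs_v\le\Omega^-+16\beta h\le17\beta h.\tag{10}$$

Next we bound $\|\theta|_{A_t(\sigma)}\|_P$. Let $H\subseteq A_t(\sigma)$ be a chain of $P$ with no defective element.

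Suppose $H$ contains some $y\in Y$ and another element $v$. They are $Q$-incomparable. If $v\notin C$, the certificate of $v$ shows that they are $P$-incomparable. If $v\in C$, then $v\in Y$ and $y\notin C$, and the certificate of $y$ shows the same. Both conclusions are impossible, so a chain $H$ meeting $Y$ is a singleton of weight 1.

Otherwise $H\subseteq Z$. An element of $A_t(\sigma)$ with $\ell_v=\ell$ has $t\le p_v<t+2^{\ell+1}$. So $H$ meets at most three groups for each $\ell$. By feasibility of $x$ on each group, the weight of $H$ is at most $\sum_{\ell\ge0}1/((\ell+1)(\ell+2))=1$.

A defective element has $\theta_v\le1/r_v$. It follows that

$$\|\theta|_{A_t(\sigma)}\|_P\le1+\sum_{\substack{v\in A_t(\sigma)\\v\text{ defective}}}\frac1{r_v}.$$

Each $v$ lies in $r_v$ ready sets, and there are at most $\Omega^-\le\beta h$ defective elements. So the product of these norms over $t$ is at most $\exp(\beta h)\le2^{2\beta h}$.

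By Lemma 1 and (10), at most $e(P)2^{19\beta h}$ quiet sequences share any one vector $s$. This vector vanishes on $C$. By (6) and (10), the number of possible vectors is at most

$$\sum_{s\in\mathbb Z_{\ge0}^{V\setminus C}}\beta^{\sum_vs_v-17\beta h}\le\beta^{-17\beta h}(1-\beta)^{-h}\le2^{(17\log(1/\beta)+2)\beta h}.$$

Together with (5), this proves (9).

*Sampling.* Suppose $e(Q)>e(P)^{1+\eta}$. Then $\log e(P)\le(1-\eta/2)h$. By (9), the fraction of quiet sequences is at most $2^{-\eta h/4}\le1-\eta/8$.

A linear extension can be sampled within total variation distance $\gamma$ of uniform in time polynomial in $n$ and $\log(1/\gamma)$ [BD99]. Draw $\sigma$ with $\gamma=\eta/16$, and choose one of its certificates with probability proportional to its weight.

With probability at least $\eta/16$, the sequence is not quiet. In that event the chosen certificate is invalid with probability at least $\beta/7$. Return the union of $\lceil112/(\eta\beta)\rceil$ independent choices. It contains a rejected execution with probability at least $1/2$, and its size is at most $R=R_0^2\lceil112/(\eta\beta)\rceil$. □

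**Algorithm 2 (Few sequences)** *Given a log, $b$ and $\eta$, find a process graph.*

1. *If $8Rb\ge m$, return any linear order. Otherwise let $T$ be the log.*
2. *Repeat $8b$ times: sample executions from $T$ by Lemma 10, and delete them from $T$.*
3. *Return $Q(T)$.*

**Theorem 11** *For every log of complete executions and every fixed $\eta\in(0,1]$, Algorithm 2 runs in polynomial time. With probability at least $3/4$ it returns a $(C(\eta),1+\eta)$-approximation, where $C(\eta)=8R=2^{O(\eta^{-1}\log^2(2/\eta))}$.*

**Proof:** The bound on rejections always holds. The result is immediate if step 1 returns or if $b=0$.

Otherwise let $P$ be optimal, and let $N$ count the rounds that begin with $e(Q(T))>e(P)^{1+\eta}$. Conditioned on the past, each such round deletes an execution rejected by $P$ with probability at least $1/2$. There are at most $b$ of these executions, so $\mathbb EN\le2b$.

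The value $e(Q(T))$ never increases, so failure implies $N=8b$. By Markov's inequality, this has probability at most $1/4$. □

## 6 Limits

We use the Small-Set Expansion Hypothesis [RS10] in the following form. For every $\zeta>0$ there is $\mu\in(0,1)$ such that, for a regular graph with $N$ vertices and $M$ edges, it is NP-hard to distinguish these two cases:

- *Yes:* some set of $\mu N$ vertices spans at least $(1-\zeta)\mu M$ edges.
- *No:* every set of $\mu N$ vertices spans at most $\zeta\mu M$ edges.

**Theorem 12** *Assume the Small-Set Expansion Hypothesis. For every constant $c\ge1$ there is $\gamma>0$ such that finding a $(1+\gamma,c)$-approximation is NP-hard, and so is finding a $(c,1+\gamma)$-approximation. This holds even for logs of permutations.*

**Proof:** Take $\zeta=1/(10c^2)$ and $\gamma=\mu/2$. We may assume $\mu N\ge2$.

In the No case, any set of at most $c\mu N$ vertices spans at most $2c^2\zeta\mu M=0.2\mu M$ edges. For a set with at most $\mu N$ vertices this is immediate. For a larger set, a random subset of $\mu N$ vertices retains each edge with probability at least $1/(2c^2)$. It therefore suffices to find, in the Yes case, at most $c\mu N$ vertices spanning at least $0.4\mu M$ edges.

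We encode sets by swaps. Given a ground set, form a base sequence with one adjacent pair of activities for each element. A subset $J$ is encoded by swapping the pairs belonging to $J$. Add enough copies of the base sequence that an approximation must admit it. The closure of the base sequence and the encodings of $J_1,\dots,J_k$ allows exactly $2^{|J_1\cup\dots\cup J_k|}$ sequences.

For the first claim, the ground set is the vertex set, and the log encodes each edge. Let $b=M-\lceil(1-\zeta)\mu M\rceil$. In the Yes case $\mathrm{OPT}\le2^{\mu N}$. A $(1+\gamma,c)$-approximation admits at least $(1-\zeta)\mu M-\gamma M\ge0.4\mu M$ edges. Their union has at most $c\mu N$ vertices.

For the second claim, the ground set is the edge set. For each vertex, the log encodes its incident edges. Let $b=\mu N$. In the Yes case $\log\mathrm{OPT}\le M-0.9\mu M$. A $(c,1+\gamma)$-approximation rejects at most $c\mu N$ vertices, and the other vertices touch at most $M-0.4\mu M$ edges. So the rejected vertices span at least $0.4\mu M$ edges. □

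Finally, suppose an execution may be a sequence on any subset of $V$. Say that $P$ admits it if no two of its activities appear in the order opposite to $P$. We keep the objective $e(P)$ and impose no further conformality condition.

**Theorem 13** *With unrestricted skipping, for every constant $c\ge1$ it is NP-hard to find a graph that admits the whole log and allows at most $\mathrm{OPT}^{\,c}$ sequences, where $\mathrm{OPT}$ is taken with $b=0$.*

**Proof:** Take a graph with $n$ vertices and chromatic number $\chi$. For each edge $uv$, put both $uv$ and $vu$ in the log. An order admits this log exactly when its chains are independent sets. Making each color class a chain shows that $\mathrm{OPT}\le\chi^n$.

If the returned order $Q$ has longest chain of size $k$, it is a union of $k$ antichains. Lemma 2(a) gives $e(Q)\ge n!/k^n\ge(n/(3k))^n$. So we obtain an independent set of size at least $n/(3\chi^c)$.

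Repeating on the remaining vertices gives a coloring with at most $\min\{n,O(\chi^c\log n)\}$ colors. This approximates $\chi$ within $O(n^{1-1/c}\log n)$. But approximating $\chi$ within $n^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$ [Zuc07]. □

## 7 Summary

For acyclic processes with complete executions, noise removal and the minimization of allowed behavior can be handled together in polynomial time, without a model of the errors or of the scheduler. Either the number of rejections or the logarithm of the number of allowed sequences can be brought arbitrarily close to optimal. The other then stays within a factor independent of the size of the process.

The results are theoretical, and the constants are large. The exponent in Theorem 6 is 5600 at $\delta=1$, and the constant $C(\eta)$ is far larger. We have not implemented the algorithms. It remains open whether the logarithm in Theorem 6 can be removed, and whether $C(\eta)$ can be made polynomial in $1/\eta$.
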